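# Minimax Re-weighting for the Front-door Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Re-weighting estimators of front-door causal effects are known to be consistent, but this leaves open how accurately such effects can be estimated. We study this question for binary and continuous treatments, when the density of treatment and mediators is α-Hölder and the outcome regression is β-Hölder. We prove a minimax lower bound for all α and β. We also construct a self-normalized re-weighting estimator, `Frontdoor-MS`, that attains the bound up to a logarithmic factor. It does so in every dimension when β ≤ 2α + 1, and in an explicit range of dimensions otherwise. The optimal exponent is the minimum of an infinite sequence. Its first two terms are the exponent of a randomized trial and the classical exponent for bilinear functionals. Every later term is also optimal for some parameters, so the problem has infinitely many regimes.

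## 1 INTRODUCTION

### 1.1 RELATED WORK

When a treatment $X$ and an outcome $Y$ have a hidden common cause, the causal effect may still be recovered from mediators $W$. The front-door criterion requires that $W$ intercept every directed path from $X$ to $Y$, that no back-door path from $X$ to $W$ be open, and that $X$ block the back-door paths from $W$ to $Y$.

Let $W\in[0,1]^d$. The treatment lies either in $[0,1]^p$ or in $\{0,1\}$, in which case we set $p=0$. Write $D=p+d$ and $Z=(X,W)$. Densities and integrals refer to uniform probability measures. Let $f$ be the density of $Z$, $\pi$ the density of $X$, and $\mu(z)=\mathbb E[Y\mid Z=z]$.

**Theorem 1.1** [Pearl, 1995]. Under the front-door criterion and positivity, $\mathbb E[Y\mid \mathrm{do}(X=t)]$ equals

$$\psi(t)=\frac1{\pi(t)}\iint \mu(x,w)\,\pi(x)\,f(t,w)\,dx\,dw=\mathbb E\left[Y\,\frac{f(W\mid t)}{f(W\mid X)}\right].\tag{1}$$

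Freni et al. [2026] characterize all graphs in which the front-door formula holds. Our results concern its estimation.

Cavalcante et al. [2025] estimate the weight in (1) by conditional density estimation or by classification, normalize it, and prove consistency. They give no rates. Their argument bounds the error of the effect by the error of the weight. Since the weight is a function of $D$ variables, that argument yields at best $n^{-\alpha/(2\alpha+D)}$. Fulcher et al. [2020], Guo et al. [2023] and Jung [2025] give debiased estimators whose guarantees depend on nuisance rates. Singh et al. [2024] give upper bounds for continuous treatments under kernel assumptions.

The closest minimax theory concerns back-door problems. For the mean of an outcome missing at random, Robins et al. [2009] prove a lower bound with exponent $2(\alpha+\beta)/(2(\alpha+\beta)+d)$, building on Birgé and Massart [1995]. Robins et al. [2008, 2017] attain it when the covariate density is smooth enough. Related rates appear for heterogeneous effects [Kennedy et al., 2024] and dose-response curves [Bonvini and Kennedy, 2022]. These results do not settle (1), where a single function $f$ is both the design density of the regression and the source of the weight.

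### 1.2 NOVELTY

Define

$$r_0=\frac{\alpha}{2\alpha+p},\qquad r_1=\frac{2(\alpha+\beta)}{2(\alpha+\beta)+D}.$$

The first is the exponent for an α-Hölder dose-response curve in a randomized trial. The second is the bilinear exponent. Back-door theory suggests that the answer is $\min(r_0,r_1)$, and we show that this is false in general. For $\beta>2\alpha$ and $k\ge2$, put

$$r_k=\frac{(k+1)s_k}{2s_k+(k-\alpha/\beta)D},\qquad s_k=\beta+(k-1)\alpha .$$

For $\beta\le2\alpha$ and $k\geq 2$, put $r_k=\infty$. Since $r_k\to\infty$, the following minimum exists:

$$r=\min_{k\ge0} r_k.\tag{2}$$

We prove that no estimator converges faster than $n^{-r}$. `Frontdoor-MS` (for *multiscale*) attains this rate up to logarithms whenever $\beta\le2\alpha+1$, which includes all $\alpha,\beta\le1$, and in further cases described below. The exponent $r_k$ arises from clusters with two scales: $k$ very close observations, and one outcome observed somewhat farther away. To our knowledge, these exponents and the matching bounds for (1) are new.

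Several tools are borrowed. Truncated multiscale products come from Kerkyacharian and Picard [1996] and Robins et al. [2008]. Separate folds for separate factors come from Newey and Robins [2018], and moment-matching priors from Lepski et al. [1999]. Dobriban et al. [2026] combine a coarse polynomial fit with a finer correction in variance estimation.

Section 2 constructs the estimator, Section 3 states the results, and Section 4 gives examples. Proofs are in the Supplementary Material.

## 2 METHODOLOGY

The estimator uses α, β and bounds $\delta\le f\le M$. Write $a=\alpha/D$ and $b=\beta/D$. Let $\bar u=(\beta-1)/(\beta-1-\alpha)$ if $\beta>\alpha+1$, and $\bar u=\infty$ otherwise. The estimator is tuned to the exponent

$$\rho=\min\{r,\ (a+b)\bar u\}.\tag{3}$$

### 2.1 LOCAL AVERAGES AND PILOTS

Let $J$ be the largest integer with $N:=2^{JD}\le n/\log^2n$. A *level* is a nonnegative multiple $u$ of $1/J$, and $u^-=u-1/J$. The cells of level $u$ are the dyadic cubes of side $N^{-u/D}$. For a binary treatment, each arm has its own cells. A cell of level 1 typically holds about $\log^2n$ observations, and cells at any fixed higher level are mostly empty.

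Let $K_u$ be the kernel of the $L^2(dz)$ projection onto functions that are polynomials of degree at most $\lceil\alpha\rceil+\lceil\beta\rceil$ on each cell of level $u$. Set

$$f_u(z)=\int K_u(z,z')f(z')\,dz',\qquad \Delta f_u=f_u-f_{u^-},\qquad \Delta f_0=f_0 .$$

The average $\hat f_u(z)$ of $K_u(z,Z_i)$ over a fold is unbiased for $f_u(z)$.

Put $\kappa=\min(\alpha,1)/(5D)$ and $m_0=\lceil1/\kappa\rceil$. Split the sample into $2m_0+6$ equal folds. Two folds supply pilots:

- $\bar f$ is the histogram of $Z$ at the level closest to $1/2$, clipped to $[\delta,M]$.
- $\hat\mu$ is the least squares polynomial of degree $\lceil\beta\rceil$ on each cell of level 1. It is set to zero on a cell unless the empirical Gram matrix, in an $L^2(dz)$-orthonormal basis, has all eigenvalues in $[\delta/2,2M]$.

On a third fold, let $\hat\nu_u(z)$ be the average of $K_u(z,Z_i)\{Y_i-\hat\mu(Z_i)\}$. With $\tilde\mu=\mu-\mathbb E\hat\mu$, its mean is

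$$\nu_u(z)=\int K_u(z,z')\tilde\mu(z')f(z')\,dz'.$$

### 2.2 MULTISCALE EXPANSION

The ratio $\nu_u/f_u$ approximates $\tilde\mu$. We will show that its error is of order at most $N^{-g(u)}$, where

$$g(u)=\min\{bu,\ b+au+(u-1)/D\}.$$

Note that $g$ is increasing and that $g(u)=bu$ on $[1,\bar u]$.

A ratio cannot be estimated directly on empty cells, so we expand it into products. Define $A_{1,1}=\bar f\nu_1$ and, for $u>1$ and $1\le v\le u$,

$$A_{u,v}=(\Delta\nu_u)\,f_v-\nu_v\,\Delta f_u .$$

Then

$$\frac{\nu_u}{f_u}-\frac{\nu_{u^-}}{f_{u^-}}=\frac{A_{u,u}}{f_uf_{u^-}}.\tag{4}$$

The local value of the regression cancels in $A_{u,v}$ for every $v$. Taking $v<u$ therefore lowers the variance at a small cost in bias. This is the estimator's second scale.

For the denominators, let $e_1=1-f_1/\bar f$, and let $e_l=-\Delta f_l/\bar f$ for levels $l>1$. Thus

$$f_u=\bar f\Big(1-\sum_{1\le l\le u}e_l\Big).$$

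A *word* σ for $u$ is a pair of sequences of levels, each of length between 0 and $m_0$. The first has entries in $[1,u]$ and the second in $[1,u)$. We call the entries *letters* and count them with multiplicity. Put $e_\sigma=\prod_{l\in\sigma}e_l$. Then $\bar f^{-2}\sum_\sigma e_\sigma$ is a truncated geometric expansion of $1/(f_uf_{u^-})$, or of $1/(f_1\bar f)$ when $u=1$.

### 2.3 THE ESTIMATOR

A *term* $(u,\sigma,y)$ consists of a level $u\ge1$, a word σ for $u$, and a level $y\ge0$. The last level indexes the expansion of $f(t,w)$. Put

$$s=a\Big(y+\sum_{l\in\sigma,\ l>1}l\Big).$$

The term is *retained* if

$$s+g(u)\le\rho .\tag{5}$$

Its second level $v$ is the largest level in $(1,u]$ such that

$$s+\min\{au+g(v),\ g(u)+av\}\le\rho ,\tag{6}$$

with $v=1$ if there is none. The number of retained terms is bounded by a power of $\log n$.

Let $H$ be the largest level with $aH\le\rho$, and let $\hat\pi(x)=\int\hat f_H(x,w)\,dw$. Define

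$$\hat\theta=\int\hat\pi(x)\Big\{\hat\mu(z)\hat f_H(t,w)+\sum_{\text{retained}}\frac{\hat A_{u,v}(z)\,\hat e_\sigma(z)}{\bar f(z)^2}\,\Delta\hat f_y(t,w)\Big\}\,dz.\tag{7}$$

Hats indicate that $f_l$ and $\nu_l$ are replaced by their estimates. Separate folds are used for $\hat\pi$, for the factors evaluated at $(t,w)$, for the density factors in $\hat A$, and for each of the $2m_0$ positions in a word.

Each product in (7) has exactly one factor that involves outcomes, and that factor is linear in them. Hence $\hat\theta=\sum_i\hat\omega_iY_i$, where the possibly negative weights depend only on treatments and mediators. `Frontdoor-MS` is

$$\hat\psi(t)=\frac{\sum_i\hat\omega_iY_i}{\sum_i\hat\omega_i},$$

clipped to $[-1,1]$ and set to zero if the denominator vanishes.

## 3 THEORETICAL RESULTS

### 3.1 ASSUMPTIONS

Fix $\alpha,\beta>0$ and $0<\delta<1<M$.

**Assumption 1** (Sampling). The observations are i.i.d. and $|Y|\le1$.

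**Assumption 2** (Overlap). $f\ge\delta$.

**Assumption 3** (Smoothness). $\|f\|_{C^\alpha}\le M$ and $\|\mu\|_{C^\beta}\le M$.

The $C^\alpha$ norm is the largest of the sup norms of the derivatives of order less than α and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder constants of those of order $\lceil\alpha\rceil-1$. For a binary treatment it is taken within each arm.

Let $\mathcal P$ be the resulting class of laws. Each of them arises from a front-door model: take the hidden confounder to be a copy of $X$.

### 3.2 MAIN RESULT

**Theorem 3.1.** Fix a treatment value $t$. There are constants $c,C>0$ such that the following hold for all large $n$.

(a) Every estimator $\tilde\psi$ satisfies
$$\sup_{\mathcal P}\ \mathbb E\big[(\tilde\psi-\psi(t))^2\big]^{1/2}\ge c\,n^{-r}.$$
For a continuous treatment, this holds even if the marginal laws of $X$ and of $W$ are known to be uniform.

(b) `Frontdoor-MS` satisfies
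$$\sup_{\mathcal P}\ \mathbb E\big[(\hat\psi(t)-\psi(t))^2\big]^{1/2}\le n^{-\rho}(\log n)^C .$$

For a binary treatment, both bounds also hold for the average causal effect $\psi(1)-\psi(0)$.

**Corollary 3.2.**

(a) The minimax rate is $n^{-r}$, up to logarithms, if $\beta\le2\alpha+1$. For larger β, the same holds if $D(\beta-2\alpha-1)\le2(\beta-1)(\alpha+\beta)$.

(b) Let α and β be arbitrary, with $r_1\le r_0$. The bilinear rate $n^{-r_1}$ is attainable up to logarithms if and only if
$$D(\beta-2\alpha)\le2\beta(\alpha+\beta).$$

(c) Let $k\ge2$, $\beta=1$ and $\alpha=1/k^2$. For all large $d$, the minimax exponent is $r_k$, and every other term in (2) is strictly larger.

Theorem 3.1 is proved in Appendix B, and Corollary 3.2 in Appendix A.

## 4 EXAMPLES

### 4.1 BINARY TREATMENT

Take a Lipschitz regression and $\alpha=1/9$. The minimax exponent for the average causal effect is

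$$r=\begin{cases}1/2,& d\le2,\\ r_2=30/(20+17d),&3\le d\le6,\\ r_3=44/(22+26d),& d\ge7.\end{cases}$$

Here three mediators already put the bilinear rate out of reach.

### 4.2 CONTINUOUS TREATMENT

Let $p=1$. If $\beta\le2\alpha$, the randomized-trial exponent is attainable exactly when

$$d+1\le2(\alpha+\beta)(1+1/\alpha).$$

For Lipschitz $f$ and μ, hidden confounding therefore costs nothing in the exponent with up to seven mediators, and has a cost from eight onwards.

Table 1 shows a case with a smoother regression.

*Table 1: Exponents for $p=1$, $\alpha=1$, $\beta=3$.*

| Mediators | Estimating the weight | Minimax exponent for $\psi(t)$ |
|---|---|---|
| $d\le15$ | $1/(d+3)$ | $r_0=1/3$ |
| $15\le d\le23$ | $1/(d+3)$ | $r_1=8/(d+9)$ |
| $d\ge23$ | $1/(d+3)$ | $r_2=36/(5d+29)$ |

## 5 CONCLUSION

Re-weighting can estimate front-door effects at the optimal rate, which is often much faster than the rate for the weight itself. With many mediators and $\beta>2\alpha$, the limit is set by clusters of three or more observations, and the bilinear rate is too optimistic.

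The results have limits. The two bounds have different exponents when $r>(a+b)\bar u$, which requires both $\beta>2\alpha+1$ and large $D$. We do not determine the minimax exponent there. The logarithmic factor is not optimized, the estimator needs known smoothness, and we have not studied its finite-sample performance.

## References

L. Birgé and P. Massart. Estimation of integral functionals of a density. *Annals of Statistics*, 23, 1995.

M. Bonvini and E. H. Kennedy. Fast convergence rates for dose-response estimation. arXiv:2207.11825, 2022.

A. P. L. Cavalcante, R. Izbicki, and R. B. Stern. Nonparametric estimation of the average causal effect using the front-door criterion. *CAR Workshop at UAI*, 2025.

E. Dobriban, R. Mukherjee, J. M. Robins, and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. Preprint, 2026 (cited from memory).

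F. Freni, L. Henckel, and S. Weichwald. Necessary and sufficient graphical conditions for front-door identification of interventional distributions. arXiv:2612.17270, 2026.

I. R. Fulcher, I. Shpitser, S. Marealle, and E. J. Tchetgen Tchetgen. Robust inference on population indirect causal effects: The generalized front door criterion. *JRSS B*, 82, 2020.

A. Guo, D. Benkeser, and R. Nabi. Flexible nonparametric inference for causal effects under the front-door model. arXiv:2312.10234, 2023.

Y. Jung. Debiased front-door learners for heterogeneous effects. arXiv:2509.22531, 2025.

E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52, 2024.

G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 24, 1996.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

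W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

J. Pearl. Causal diagrams for empirical research. *Biometrika*, 82, 1995.

J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

J. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen, and A. van der Vaart. Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics*, 45, 2017.

R. Singh, L. Xu, and A. Gretton. Kernel methods for causal functions: Dose, heterogeneous and incremental response curves. *Biometrika*, 111, 2024.

# Supplementary Material

Constants $C$ may change between lines. They do not depend on $n$ or on the law in $\mathcal P$.

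## A THE EXPONENTS

Put $\lambda=\alpha/\beta$. For $q\ge0$ and integers $m\ge1$, define

$$U_m=\frac q{ma+b},\qquad E_m=m(U_m-1),\qquad F_m=E_m+(1-\lambda)U_m-1 .$$

Let $\Gamma(q)$ be the supremum of 0 and all $E_m(q)$ and $F_m(q)$. It is convex, and $\Gamma(0)=0$. Rearranging the definitions gives

$$\begin{aligned}q\le r_0&\iff pq/\alpha\le1-2q,\\ q\le r_1&\iff E_1(q)\le1-2q,\\ q\le r_k&\iff F_{k-1}(q)\le1-2q\qquad(k\ge2,\ \lambda<1/2).\end{aligned}\tag{8}$$

In each line, equality on one side corresponds to equality on the other.

**Lemma A.1.** If $q\le r_1$, then $E_m\le\max(E_1,F_{m-1})$ for $m\ge2$. If $q\le r$, then $\Gamma(q)\le1-2q$.

*Proof.* Since $q\le r_1$, we have $U_1\le2$. If $m\lambda\ge1$, then

$$E_m-E_1=(m-1)\Big(\frac{U_1}{1+m\lambda}-1\Big)\le0 .$$

If $m\lambda<1$ and $m\geq 2$, then

$$(m-\lambda)(1+m\lambda)-m\{1+(m-1)\lambda\}=\lambda(m-1-m\lambda)\ge0 .$$

This gives $mU_m\le(m-\lambda)U_{m-1}$, that is, $E_m\le F_{m-1}$.

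Now let $q\le r$, so that $1-2q\geq0$. If $\lambda<1/2$, the second claim follows from the first and (8). If $\lambda\ge1/2$, then $(1-\lambda)U_m\le1$, so $F_m\le E_m\le E_1\le1-2q$. □

The next lemma controls the variance of the retained terms.

**Lemma A.2.** For a retained term, put

$$c_0=(v-1)+\sum_{l\in\sigma}(l-1),\qquad c_1=\Big(\frac{py+d\min(y,u)}D-1\Big)_+ .$$

Then $c_0+c_1\le1-2\rho$.

*Proof.* Let $y_0=\min(y,u)$. Suppose that $l>1$ is a letter, or equals $v$ or $y_0$. Then (5) or (6) gives

$$al+g(l)\le\rho\le(a+b)\bar u,$$

so $l\le\bar u$. We may therefore replace $u$ by $\min(u,\bar u)$. This keeps $u$ at least as large as $v$ and the letters, preserves (5) and (6), and leaves $y_0$, $c_0$ and $c_1$ unchanged. Afterwards $g(u)=bu$ and $g(v)=bv$.

Put $q=\rho-a(y-y_0)\in[0,\rho]$. Among the letters and $y_0$, suppose that $m$ entries exceed 1. Let $\bar l\le u$ be their mean, with $\bar l=0$ if $m=0$. Then

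$$ma\bar l+bu\le q,\qquad\text{and, if }v>1,\quad ma\bar l+\min(au+bv,\ bu+av)\le q .$$

In particular, $\bar l\le U_m$ when $m\ge1$. We claim that

$$m(\bar l-1)+v-1\le\Gamma(q).\tag{9}$$

If $v=1$, this is immediate. For $v>1$ there are two cases.

*Case 1: $v\ge\bar l$, or the minimum equals $bu+av$.* Then $a(m\bar l+v)+b\max(\bar l,v)\le q$. Hence $(m\bar l+v)/(m+1)\le U_{m+1}$, and the left side of (9) is at most $E_{m+1}$.

*Case 2: $v<\bar l$ and the minimum equals $au+bv$.* Then $(m+1)a\bar l+bv\le q$, so

$$m\bar l+v\le m\bar l+\min\Big\{\bar l,\ \frac{q-(m+1)a\bar l}b\Big\}.$$

As a function of $\bar l$, the right side increases up to $U_{m+1}$ and is linear on $[U_{m+1},U_m]$. Its values at these two points are $(m+1)U_{m+1}$ and $(m+1-\lambda)U_m$. So the left side of (9) is at most $\max(E_{m+1},F_m)$. This proves (9).

Finally, $c_1\le(y_0-1)_++p(y-y_0)/D$. By (9), convexity of Γ, Lemma A.1 and (8),

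$$c_0+c_1\le\Gamma(q)+\frac p\alpha(\rho-q)\le\frac q\rho(1-2\rho)+\frac{\rho-q}\rho(1-2\rho)=1-2\rho.\qquad\square$$

### A.1 PROOF OF COROLLARY 3.2

(a) By Theorem 3.1, it suffices to have $r_1\le(a+b)\bar u$. If $\beta\le2\alpha+1$, this holds because $\bar u\ge2$. For larger β, it rearranges to the stated condition.

(b) Evaluate all quantities at $q=r_1$, where $E_1=1-2q$. The stated condition is equivalent to $(1-\lambda)U_1\le1$.

If it fails, then $\beta>2\alpha$ and $F_1>1-2q$. So $r_2<r_1$, and Theorem 3.1(a) rules out the bilinear rate.

If it holds, then $F_m\le E_m$ for all $m$. Lemma A.1 and induction give $E_m\le E_1$, so $r=r_1$. Moreover, when $\bar u<\infty$ we have $U_1\le\beta/(\beta-\alpha)\le\bar u$. Thus $\rho=r_1$.

(c) Part (a) applies. As $D\to\infty$, we have $Dr_0\to\infty$ and $Dr_1\to2(1+\lambda)$. For $j\ge2$,

$$Dr_j\uparrow h(j):=\frac{(j+1)\{1+(j-1)\lambda\}}{j-\lambda}.$$

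Since $Dr_j\to\infty$ with $j$ already at $D=1$, only finitely many $j$ matter.

We have $h(2)<2(1+\lambda)$ because $\lambda<1/2$. The difference $h(j+1)-h(j)$ has the sign of $\lambda j(j+1)-\lambda^2(2j+1)-1$. For $\lambda=1/k^2$, this is negative when $j<k$ and positive when $j\ge k$. Hence $k$ is the unique minimizer. □

## B PROOF OF THE MAIN RESULT

### B.1 PROOF OF THEOREM 3.1.A

Take $Y\in\{-1,1\}$. Relative to the uniform law, $(Z,Y)$ then has density $f(z)+y\nu(z)$, where in this subsection $\nu=\mu f$ and $y$ denotes the outcome. Below, $c>0$ is a small constant, and $C$ does not depend on it.

**The case $r=r_0$.** Let $\mu=c(w_1-\frac12)$ and

$$f_\pm=1\pm c\,n^{-r_0}\chi(x)(w_1-\tfrac12).$$

For a binary treatment, take $\chi=1\{x=t\}$. Otherwise take χ to be a smooth bump of width $n^{-1/(2\alpha+p)}$ with $\chi(t)=1$ and $\int\chi=0$, so that both marginals are uniform.

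Both laws lie in $\mathcal P$, and their squared Hellinger distance is at most $Cc^2/n$. Also $\psi(t)=\pm c^2n^{-r_0}/12$, while $\psi(1-t)=0$ in the binary case. Le Cam's two-point method gives the bound.

**The case $r=r_k$ with $k\ge1$.** We construct two priors on $\mathcal P$ that separate $\psi(t)$ but cannot be told apart.

*Step 1: scales.* Choose dyadic lengths $\ell\le L$ as follows:

- if $k=1$, let $L=\ell\asymp n^{-r/(\alpha+\beta)}$;
- if $k\ge2$, let $\ell\asymp n^{-r/s_k}$ and $L\asymp\ell^{1-\lambda}$.

Put $\eta=c\ell^\alpha$ and $\gamma=cL^\beta$. In both cases,

$$\gamma\eta\le Cc\,\ell^\beta,\qquad\gamma\eta^k\asymp c^{k+1}n^{-r},\qquad nL^D\le C,\qquad(nL^D)(n\ell^D)^{k-1}\asymp n^{2r-1}.\tag{10}$$

The first two relations are immediate, and the last is the equality case of (8). For the third, evaluate at $q=r$. If $k=1$, then $L^D\asymp n^{-U_1}$ and $U_1=2-2r\ge1$. If $k\ge2$, then $L^D\asymp n^{-(1-\lambda)U_{k-1}}$. Lemma A.1 gives $E_{k-1}\le1-2r=F_{k-1}$, so $(1-\lambda)U_{k-1}\ge1$.

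*Step 2: priors.* Choose $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$, $\int\varphi=0$, and $\int\varphi^j\ne0$ for all $j\ge2$. For example, subtract from a nonnegative bump a disjoint copy of twice the width and half the height. Let $\phi(z)=\prod_{i=1}^D\varphi(z_i)$. If $k=1$, let $\Phi=\phi$. Otherwise let Φ be a nonzero smooth bump in $(0,1)^D$ with $0\le\Phi\le1$.

Let $G_+$ and $G_-$ put mass $2^{1-k}\binom kj$ at $j/k$, for even and odd $j$ respectively. Their moments agree below order $k$ and differ at order $k$.

For a continuous treatment, take one of the halves $\{x_1\le\frac12\}$ and $\{x_1\ge\frac12\}$ whose interior avoids $x=t$. For a binary treatment, take the arm $x=1-t$. Tile this region with coarse cubes of side $L$, and tile each of those with fine cubes of side ℓ. A subscript on Φ or ϕ denotes rescaling to a cube.

Independently for each coarse cube $B$, draw a fair sign $\xi_B$. Given the sign, draw independent $T_Q\sim G_{\xi_B}$ for the fine cubes $Q\subset B$. The two priors are

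$$f=1+\eta\sum_QT_Q\phi_Q,\qquad\nu=\pm\gamma\sum_B\xi_B\Phi_B,\qquad\mu=\nu/f .$$

The derivatives of order $j$ of $f-1$, of ν and of $\nu(1/f-1)$ are bounded by $C\eta\ell^{-j}$, $C\gamma L^{-j}$ and $C\gamma\eta\ell^{-j}$ respectively. By (10), $\|f-1\|_{C^\alpha}$ and $\|\mu\|_{C^\beta}$ are at most $Cc$. Hence all these laws lie in $\mathcal P$ for small $c$.

Also $\pi\equiv1$ and $f(t,\cdot)\equiv1$. For a continuous treatment, $W$ is uniform as well.

*Step 3: separation.* We have $\psi(t)=\int\nu/f$. Expand $1/f$ as a geometric series. Moments of order below $k$ cancel, so the prior mean of $\psi(t)$ is

$$\pm\gamma\eta^k\Big\{C_k\sum_B\sum_{Q\subset B}\int\Phi_B\,\phi_Q^k+O(\eta)\Big\},\qquad C_k\ne0 .$$

If $k=1$, the double sum equals $\frac12\int\phi^2$. If $k\ge2$, it tends to $\frac12\int\Phi\int\phi^k\ne0$, because $\ell/L\to0$. The two prior means are therefore opposite and of order $n^{-r}$.

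Coarse cubes contribute independently, so the prior variance is at most

$$C\gamma^2L^D\le C\gamma^2/n=o(n^{-2r}).$$

In the binary case, $\psi(1-t)=\int\nu$ has prior mean zero and obeys the same variance bound. Thus the average causal effect is separated as well.

*Step 4: indistinguishability.* Let the sample size be Poisson with mean $2n$. Under each prior, the data in different coarse cubes are then independent.

Fix a coarse cube $B$ with volume $|B|$, and let $n_B$ count its observations. Put $\zeta(z,y)=f(z)-1+y\nu(z)$. This function integrates to zero over $B\times\{\pm1\}$, and $|\zeta|\le1/2$. Relative to the uniform model, the mixture likelihoods on $B$ are

$$\Lambda_\pm=\mathbb E_{\text{prior}}\prod_{Z_i\in B}\{1+\zeta(Z_i,Y_i)\}\ge2^{-n_B}.$$

Their squared Hellinger distance is therefore at most

$$\mathbb E_0\big[2^{n_B}(\Lambda_+-\Lambda_-)^2\big]=e^{2n|B|}\,\mathbb E_0'\big[(\Lambda_+-\Lambda_-)^2\big],$$

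where $\mathbb E_0$ and $\mathbb E_0'$ refer to uniform Poisson processes of intensities $2n$ and $4n$. The exponential factor is bounded by (10).

For two draws $(f,\nu)$ and $(f',\nu')$, the Poisson product formula gives

$$\mathbb E_0'\prod_{Z_i\in B}(1+\zeta)(1+\zeta')=\exp\Big\{4n\int_B\big[(f-1)(f'-1)+\nu\nu'\big]\Big\}.$$

Put $R=(L/\ell)^D$, $\tau_1=4n\gamma^2\int\Phi_B^2$ and $\tau_2=4n\eta^2\int\phi_Q^2$. Let $M_{\xi\xi'}=\mathbb E\,e^{\tau_2TT'}$ for independent $T\sim G_\xi$ and $T'\sim G_{\xi'}$. Averaging over the priors yields

$$\mathbb E_0'\big[(\Lambda_+-\Lambda_-)^2\big]=\sinh(\tau_1)\,\big(M_{++}^R+M_{--}^R-2M_{+-}^R\big).$$

Each $M_{\xi\xi'}$ is at most $e^{\tau_2}$. By moment matching, any two of them differ by at most $\tau_2^ke^{\tau_2}$. Since $\tau_1$ and $R\tau_2$ are bounded, the last display is at most $C\tau_1R\tau_2^k$.

Squared Hellinger distance is subadditive over independent components. Summing over the at most $L^{-D}$ coarse cubes and using (10), the total is at most

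$$C\,n(\gamma\eta^k)^2(nL^D)(n\ell^D)^{k-1}\le Cc^{2k+2}.$$

For small $c$, the two mixtures are thus within total variation $1/2$.

*Step 5: conclusion.* With probability tending to one, the Poisson sample has at least $n$ observations. Suppose that an estimator had root mean squared error at most $c'n^{-r}$ throughout $\mathcal P$, for a sufficiently small $c'$. By Step 3 and Chebyshev's inequality, its sign would distinguish the mixtures with total error probability below $1/2$. This contradicts Step 4. □

### B.2 PROOF OF THEOREM 3.1.B

Put $\epsilon=N^{-\rho}$ and $\theta=\pi(t)\psi(t)$. The kernel $K_u$ is bounded by $CN^u$, vanishes unless its arguments share a cell, and reproduces polynomials. Taylor's theorem therefore gives

$$\|f_u-f\|_\infty+\|\Delta f_u\|_\infty\le CN^{-au}.\tag{11}$$

Since $N^{1/J}=2^D$, passing to an adjacent level changes any of our bounds by a bounded factor.

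*Step 1: pilots.* By Bernstein's inequality and a union bound, $\|\bar f-f\|_\infty\le N^{-\kappa}$ outside an event whose probability is smaller than any power of $1/n$. That event is negligible because $\hat\psi$ is clipped. From now on, we condition on a pilot $\bar f$ satisfying this bound.

The population Gram matrices have eigenvalues in $[\delta,M]$. Since $n/N\ge\log^2n$, Bernstein's inequality shows that a cell fails the Gram condition with probability at most $Ce^{-c\log^2n}$.

A cell that passes holds at most $Cn/N$ observations of the fold, and each has least squares weight at most $CN/n$ in absolute value. The weights thus have bounded absolute sum, and they reproduce polynomials. It follows that

$$\|\hat\mu\|_\infty\le C,\qquad\|\tilde\mu\|_\infty\le CN^{-b}.$$

Moreover, $\mathbb E\hat\mu$ is a polynomial on each cell of level 1.

*Step 2: the numerators.* For $u\ge1$, let

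$$S_u(z)=\nu_u(z)-\tilde\mu(z)f_u(z)=\int K_u(z,z')\{\tilde\mu(z')-\tilde\mu(z)\}f(z')\,dz'.$$

Fix $z$, and let $P$ be the Taylor polynomial of μ at $z$ minus $\mathbb E\hat\mu$. On the level-1 cell of $z$, $P$ is a polynomial bounded by $CN^{-b}$. By equivalence of norms on polynomials, its Lipschitz constant there is at most $CN^{-b+1/D}$.

Let $Q$ be the Taylor polynomial of $f$ at $z$. On the level-$u$ cell of $z$,

$$\tilde\mu(z')-\tilde\mu(z)=P(z')-P(z)+O(N^{-bu}),\qquad f(z')=Q(z')+O(N^{-au}).$$

The kernel reproduces $\{P-P(z)\}Q$, which vanishes at $z$. Hence

$$|S_u|\le C\big(N^{-bu}+N^{-b-(u-1)/D-au}\big)\le CN^{-g(u)}.$$

For $u>1$, the terms in $\tilde\mu$ cancel in $A_{u,v}$, leaving $A_{u,v}=(\Delta S_u)f_v-S_v\Delta f_u$. With (11), this gives

$$|A_{u,u}|\le CN^{-g(u)},\qquad|A_{u,u}-A_{u,v}|\le C\big(N^{-g(u)-av}+N^{-au-g(v)}\big).\tag{12}$$

The first bound also holds at $u=1$, since $g(1)=b$.

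*Step 3: bias.* Let $u^*$ be the first level $u\ge1$ with $g(u)>\rho$. By Step 2, $\tilde\mu=\nu_{u^*}/f_{u^*}+O(\epsilon)$.

For $u\geq 1$ we have $|1-f_u/\bar f|\le CN^{-\kappa}$, so the truncated geometric expansions have error $O(1/N)$. Telescoping (4) gives, uniformly in $z$,

$$\tilde\mu=\sum_{1\le u\le u^*}\sum_\sigma\frac{A_{u,u}\,e_\sigma}{\bar f^2}+O(\epsilon).$$

By (11), we also have $f(t,w)=\sum_{y\le H}\Delta f_y(t,w)+O(\epsilon)$ and $\mathbb E\hat\pi=\pi+O(\epsilon)$.

Insert these expansions into

$$\theta=\int\pi(x)\{\mathbb E\hat\mu(z)+\tilde\mu(z)\}f(t,w)\,dz.$$

This produces at most $(\log n)^C$ terms, including all retained ones. Because the folds are independent, the result differs from $\mathbb E\hat\theta$, up to $O(\epsilon)$, in only two ways.

- Terms that are not retained are dropped. By (11) and (12), each is at most $CN^{-s-g(u)}\le C\epsilon$.
- In retained terms, $A_{u,u}$ is replaced by $A_{u,v}$. There is no error if $v=u$. Otherwise (6) fails at the level just above $v$, so (12) bounds the error by $C\epsilon$.

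Therefore $|\mathbb E\hat\theta-\theta|\le\epsilon(\log n)^C$.

*Step 4: variance given $\hat\mu$.* Split each $\hat A_{u,v}$ with $u>1$ into its two products. Every summand in (7) is then the integral of a bounded function times a bounded number of independent random fields with bounded means. The fields are of three kinds, and their covariance functions $V(z,z')$ satisfy the following bounds.

- *Local fields* come from $\hat A$ and $\hat e_\sigma$. At level $l\ge1$,
$$|V_l|\le CN^{l-1}\,1\{\|z-z'\|_\infty\le2N^{-l/D}\}+C/N .$$
- The *target field* is evaluated at $(t,w)$. At level $y\le H$,
$$|V^*_y|\le CN^{y-1}\,1\{\|w-w'\|_\infty\le2N^{-y/D}\}+C/N .$$
- The field $\hat\pi$ has covariance at most $CN^{pH/D-1}$.

By (8), $pH/D\le p\rho/\alpha\le1-2\rho$. So the covariance of $\hat\pi$ is at most $C\epsilon^2$, and

$$\iint|V_y^*|\le CN^{py/D-1}\le C\epsilon^2 .$$

Expanding the second moment of a product of independent fields, the variance of a summand is at most

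$$C\sum_{I\ne\emptyset}\iint\prod_{i\in I}|V_i(z,z')|\,dz\,dz',$$

where $I$ ranges over subsets of its fields. A subset with no local field contributes at most $C\epsilon^2$. This covers the whole first summand of (7).

For any other subset, single out a local field in it of highest level $l\le u$. Bound the other local covariances by their suprema, whose product is at most $CN^{c_0}$. If the target field is absent, use $\iint|V_l|\le C/N$. If it is present, use

$$\iint|V_l|\,|V^*_y|\le CN^{\,l+y-2-pl/D-d\max(l,y)/D}+\frac CN=CN^{-2+\{py+d\min(l,y)\}/D}+\frac CN\le CN^{c_1-1}.$$

In both cases the contribution is at most $CN^{c_0+c_1-1}$, which is at most $C\epsilon^2$ by Lemma A.2. Adding standard deviations over the summands gives

$$\operatorname{Var}(\hat\theta\mid\hat\mu)\le\epsilon^2(\log n)^C .$$

*Step 5: variance due to $\hat\mu$.* Since $\int|K_u(z,z')|\,dz\le C$, the conditional mean $\mathbb E[\hat\theta\mid\hat\mu]$ is a constant plus the integral of $\hat\mu$ against a fixed function bounded by $(\log n)^C$.

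Changing one observation alters $\hat\mu$ by a bounded amount on at most two cells of level 1. By the Efron–Stein inequality,

$$\operatorname{Var}\big(\mathbb E[\hat\theta\mid\hat\mu]\big)\le nN^{-2}(\log n)^C\le\epsilon^2(\log n)^{C}.$$

*Step 6: normalization.* Steps 3–5 give $\mathbb E(\hat\theta-\theta)^2\le\epsilon^2(\log n)^C$. The constant outcome $Y\equiv1$ also satisfies the assumptions, so the same bound holds for $\sum_i\hat\omega_i-\pi(t)$. Because $\pi(t)\ge\delta$ and $\hat\psi$ is clipped,

$$|\hat\psi(t)-\psi(t)|\le C\Big(|\hat\theta-\theta|+\Big|\sum_i\hat\omega_i-\pi(t)\Big|\Big).$$

Since $N\asymp n/\log^2n$, the stated bound follows. The bound for the average causal effect follows by the triangle inequality. □
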